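# Deterministic iterative learning control of SISO linear systems with bounded output disturbance in a nearly minimax number of trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider iterative learning control (ILC) of an unknown single-input single-output (SISO) linear time-invariant system with trial length $N$, box-constrained inputs and output disturbances of amplitude at most $\bar d$. The hybrid ILC theorem of Wang, Hemelhof, Markovsky and Patrinos gives an accuracy limited by the model error, after a number of trials that depends on the conditioning of the plant. Two results are proved here. 1) A deterministic law that needs neither a model nor the value of $\bar d$ brings the Euclidean tracking error within $O(\sqrt N\bar d)$ of the constrained optimum after $O(N^{1/3}\log^2N)$ trials. These trials respect the input constraint but need not track the reference. 2) In the worst case over plants of unrestricted order, this accuracy is optimal up to a constant factor, and every deterministic law without a prior model needs $N^{1/3-o(1)}$ trials to reach it. Both results follow from bounds that also quantify the benefit of a prior model.

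**Keywords:** iterative learning control; input constraints; bounded disturbances; trial complexity

## 1. Introduction

Iterative learning control (ILC) refines the feedforward input of a machine that repeats the same task, often by minimizing a least-squares tracking cost (Barton & Alleyne, 2011). Every trial occupies the machine. A learning law is therefore judged by its final accuracy and by the number of trials it needs.

Wang, Hemelhof, Markovsky and Patrinos (2023) study unknown linear time-invariant (LTI) plants with input box-constraints and bounded output disturbances. They estimate a model from data and apply the inexact gradient methods of Devolder, Glineur and Nesterov (2014). Their hybrid law reaches any cost accuracy above a threshold $\delta$, which grows with the model error. The error accumulation in their accelerated bound can be avoided on compact sets (d'Aspremont, 2008), but a floor proportional to the gradient error remains. Liao-McPherson, Balta, Rupenyan and Lygeros (2022) obtain linear convergence under a strong monotonicity condition on the mismatch, again with a model-dependent offset.

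Gradients can also be measured without a model by applying a time-reversed signal (Ye & Wang, 2005; Bolder, Kleinendorst & Oomen, 2018). That signal must be scaled into the input box. If it is concentrated in time, the scaling amplifies the disturbance up to $\sqrt N$ times more than for a flat signal of equal energy. Our first question is whether an accuracy set by the disturbance alone can be guaranteed for every plant.

Our second question is how many trials this takes. Accurate identification is expensive: worst-case $\mathcal H_\infty$ identification of $N$ impulse response coefficients needs of the order of $N^2$ samples (Harrison, Ward & Gamble, 1996). Given exact products with a general matrix $G$ and its transpose, Karmarkar, O'Carroll and Sidford (2025) solve composite bilinear saddle problems on unit balls to accuracy $\tau$ with $O((\|G\|_F/\tau)^{2/3})$ products. They balance model improvement against mirror-prox steps, and the same balance and exponent appear below. Their setting does not cover noisy, amplitude-limited trials. Lower bounds for general matrices do not transfer either, since one exact impulse response determines the lifted matrix of an LTI plant.

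We answer both questions for deterministic laws and SISO plants, the second up to a factor $N^{o(1)}$. Let $\eta$ bound the spectral-norm error of a prior model, let $D$ be the diameter of the input box, and put

$$R(j)=\min\Big\{\frac{\eta D}{j},\ \frac{N\bar d}{j^{3/2}}\Big\}.\tag{1}$$

The contributions are the following.

- For any given budget of $j\ge C_1\log^2N$ trials, a deterministic law attains a tracking error within $O(\sqrt N\bar d+R(j)\log^3N)$ of the optimum (Theorem 4.2). All constants are absolute. The budget includes feasible probing trials, whose tracking errors are not controlled.
- Every deterministic law has error at least $\max\{\sqrt N\bar d,\ \mathrm e^{-O(\sqrt{\log N})}R(j)\}$ on some stable plant of order $N+1$ that can track the reference exactly (Theorem 5.1).
- Over plants of unrestricted order and without a prior model, accuracy $O(\sqrt N\bar d)$ thus takes $N^{1/3+o(1)}$ trials for deterministic laws. It takes at least $N^{1-o(1)}$ trials if these laws fix all experiments in advance. Randomized laws need at least $N^{1/4-o(1)}$ trials when the disturbance may depend on the applied input.

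Section 2 fixes the setting. Section 3 shows how to evaluate the plant on arbitrary signals through feasible trials. Section 4 contains the learning laws and the upper bound, Section 5 constructs the worst-case plants, and Section 6 concludes.

## 2. Problem statement

We use the setting of Wang et al. (2023). The controllable SISO plant

$$x_j(k+1)=Ax_j(k)+Bu_j(k),\qquad y_j(k)=Cx_j(k),\qquad x_j(0)=x_0$$

is run for $N\ge2$ steps in each trial $j=0,1,\dots$, with $A,B,C,x_0$ unknown. In lifted form the measured output is

$$\tilde y_j=Gu_j+c+d_j,\qquad u_j\in\mathcal Q=[\underline u,\overline u]^N,\quad \underline u<\overline u.$$

Here $G$ is lower triangular Toeplitz with first column $g(k)=CA^kB$, and $c(k)=CA^{k+1}x_0$. All lifted vectors are indexed by $0,\dots,N-1$.

**Assumption 1.** $CB\neq0$.

**Assumption 2.** $\|d_j\|_\infty\le\bar d$ for all $j$. The disturbances are otherwise arbitrary and may depend on the applied inputs.

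For a reference $r$, let $\varepsilon(u)=r-Gu-c$ and $J(u)=\frac12\|\varepsilon(u)\|_2^2$, and let $u^*$ minimize $J$ on $\mathcal Q$. We measure accuracy by the excess tracking error

$$\mathcal E(u)=\|\varepsilon(u)\|_2-\|\varepsilon(u^*)\|_2,\qquad\text{so that}\qquad J(u)-J(u^*)=\sqrt{2J(u^*)}\,\mathcal E(u)+\tfrac12\mathcal E(u)^2.\tag{2}$$

A *prior model* is any real $N\times N$ matrix $\tilde G$ with $\|\tilde G-G\|_2\le\eta$. If none is available, one takes $\tilde G=0$. An *ILC law* selects $u_j\in\mathcal Q$ from $r$, $\tilde G$ and $\tilde y_0,\dots,\tilde y_{j-1}$. We count trials, not the computation between them.

Theorem 4.4 of Wang et al. (2023) bounds the number of trials after which $J(u_j)-J(u^*)\le\tau$, provided that $\tau$ exceeds

$$\delta=2\sqrt{2\bar JN}\,\bar d+N\bar d^2+2D\big(\|\tilde G-G\|_2\sqrt{2\bar J}+\|\tilde G\|_2\sqrt N\bar d\big),\qquad \bar J=\max_{\mathcal Q}J.\tag{3}$$

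Their bound grows with the condition number of $G^TG$ and with $1/(\tau-\delta)$.

**Remark 1.** The accuracy $\delta$ itself is attainable after one trial. Let $u_0$ be the centre of $\mathcal Q$, and let $u_1$ minimize $\|r-\tilde y_0-\tilde G(u-u_0)\|_2$ on $\mathcal Q$. This objective differs from $\|\varepsilon(u)\|_2$ by at most $\sqrt N\bar d+\|\tilde G-G\|_2D/2$. Hence $\mathcal E(u_1)\le2\sqrt N\bar d+\|\tilde G-G\|_2D$, and $J(u_1)-J(u^*)\le\sqrt{2\bar J}\,\mathcal E(u_1)\le\delta$. The remaining task is to remove the model error.

An affine change of the input preserves the Toeplitz structure and the product $\eta D$. From now on we therefore take $\mathcal Q=[-1,1]^N$ and $D=2\sqrt N$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants.

## 3. Data-driven representation

### 3.1. Basic formulation

Identify a finite complex sequence $v$ with the polynomial $\sum_kv(k)z^k$. The norms $\|v\|_p$ refer to its coefficients, and $\|v\|_{\mathcal H_\infty}$ is its maximum modulus on $|z|=1$. Thus $\|v\|_{\mathcal H_\infty}\le\|v\|_1$ and $\|av\|_2\le\|a\|_{\mathcal H_\infty}\|v\|_2$. Let $\mathcal T(a)$ be the $N\times N$ matrix of multiplication by $a$ modulo $z^N$. Then $G=\mathcal T(g)$ and $\|\mathcal T(a)\|_2\le\|a\|_{\mathcal H_\infty}$.

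For $m\ge1$ we use the bank of Fejér filters

$$\kappa_l(z)=z^{m-1}\sum_{|k|<m}\Big(1-\frac{|k|}m\Big)\mathrm e^{\mathrm i\pi lk/m}z^k,\qquad l=0,\dots,2m-1.$$

On $|z|=1$, the function $z^{1-m}\kappa_l$ is real and nonnegative. Also $\|\kappa_l\|_2^2=s_m:=(2m^2+1)/(3m)\ge2m/3$. Orthogonality of the $2m$-th roots of unity gives

$$\sum_l|\kappa_l(z)|=2m\ \ (|z|=1),\qquad \sum_l\kappa_l^2=2ms_mz^{2m-2},\qquad\sum_l|(\kappa_lv)(k)|^2\le2m\|v\|_2^2.\tag{4}$$

The first lemma writes a delayed copy of any signal as a short sum of filtered bounded signals. Its scheme of random signs, clipping and iteration follows de Leeuw, Kahane and Katznelson (1977); see also Lyubarskii and Vershynin (2010).

**Lemma 3.1.** For every polynomial $v$ and integer $b\ge1$ there is a decomposition $z^{b-1}v=\sum_ia_iu^{(i)}$ into $O(\log 2b)$ products of complex polynomials such that

$$\deg a_i<b,\qquad\|u^{(i)}\|_\infty\le1,\qquad\sum_i\|a_i\|_{\mathcal H_\infty}\le56\,\|v\|_2/\sqrt b.$$

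*Proof.* We first show that for each $m\ge1$ there are polynomials $a,u$ with

$$\deg a\le2m-2,\quad\|a\|_{\mathcal H_\infty}\le1,\quad\|u\|_\infty\le\tau:=\frac{\|v\|_2}{\sqrt{2m}},\quad\|z^{2m-2}v-au\|_2^2\le\tfrac34\|v\|_2^2.\tag{5}$$

Assume $v\ne0$. Put $a=\frac1{2m}\sum_l\sigma_l\kappa_l$ with independent uniform signs $\sigma_l$, so that $\|a\|_{\mathcal H_\infty}\le1$ by (4). Let $w=av$, and obtain $u$ by clipping each coefficient of $w$ radially at modulus $\tau$.

On the unit circle $\bar a=z^{2-2m}a$, which gives $\langle z^{2m-2}v,au\rangle=\langle w,u\rangle$. Moreover $|w(k)-u(k)|=(|w(k)|-\tau)_+\le|w(k)|^2/(4\tau)$. Using $\|au\|_2\le\|u\|_2$, we obtain

$$\|z^{2m-2}v-au\|_2^2\le\|v\|_2^2-\|w\|_2^2+\|w-u\|_2^2\le\|v\|_2^2-\|w\|_2^2+\frac{\|w\|_4^4}{16\tau^2}.$$

By (4), $\mathbb E|w(k)|^2\le\tau^2$. The fourth-moment bound for random signs then gives $\mathbb E|w(k)|^4\le3\tau^2\,\mathbb E|w(k)|^2$. Also $\mathbb E\|w\|_2^2=s_m\|v\|_2^2/(2m)\ge\|v\|_2^2/3$. The mean of the right-hand side is therefore at most $(1-\frac{13}{48})\|v\|_2^2$, and some choice of signs satisfies (5). The right-hand side is a quartic polynomial in the signs, so the method of conditional expectations finds such a choice deterministically.

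Now let $\rho=\sqrt3/2$ and $m_i=\lceil(1-\rho)\rho^ib/2\rceil$. Starting from $v_0=v$, apply (5) to $v_i$ with $m=m_i$, and call the residual $v_{i+1}$. Then $\|v_i\|_2\le\rho^i\|v\|_2$. At the first $i$ with $m_i=1$, take instead $a=1$ and $u=v_i$, which leaves no residual. This happens after $O(\log2b)$ steps.

The total delay is $\sum_i(2m_i-2)<b$. Unrolling the recursion therefore expresses $z^{b-1}v$ through delayed filters of degree less than $b$. The signal of step $i$ has amplitude at most $\rho^i\|v\|_2/\sqrt{m_i}$, and we move this factor into its filter. The filter norms then sum to at most

$$\|v\|_2\sqrt{\frac2{(1-\rho)b}}\ \sum_{i\ge0}\rho^{i/2}\le\frac{56\|v\|_2}{\sqrt b}.\qquad\square$$

### 3.2. Noise filtering

**Lemma 3.2.** Under Assumption 2, for every $v\in\mathbb C^N$ one can use $O(\log^2N)$ trials with inputs in $\mathcal Q$ to compute a vector $\hat y$ with

$$\|\hat y-Gv\|_1\lesssim\sqrt N\,\bar d\,\|v\|_2,\qquad\|\hat y-Gv\|_2\lesssim\sqrt{\log N}\,\bar d\,\|v\|_2.$$

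If $v$ is real, $\hat y$ can be taken real.

*Proof.* Partition the time indices into the blocks $\{k\ge0:b\le N-k<2b\}$, where $b\le N$ runs over the powers of two. For $k$ in block $b$, Lemma 3.1 gives

$$(gv)(k)=\sum_i\sum_{l=0}^{b-1}a_i(l)\,(gu^{(i)})(k+b-1-l).\tag{6}$$

Only samples of $gu^{(i)}$ at times $t$ with $N-2b<t<N$ occur here. To measure them, apply the first $N$ samples of the real and of the imaginary part of $u^{(i)}$, and subtract the measured response to the zero input. Each sample is obtained with error at most $2\sqrt2\,\bar d$.

Inserting these measurements in (6) gives a Euclidean error on the block of at most

$$\frac{56\|v\|_2}{\sqrt b}\cdot\sqrt{2b}\cdot2\sqrt2\,\bar d=224\,\bar d\,\|v\|_2.$$

There are $O(\log N)$ blocks, each using $O(\log N)$ trials. This proves the trial count and the Euclidean bound. The $\ell_1$ bound follows because block $b$ has at most $b$ elements and $\sum_b\sqrt b\lesssim\sqrt N$. For real $v$, take the real part of $\hat y$. $\square$

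**Lemma 3.3.** Under Assumption 2, for every integer $1\le m\le N^{1/3}$ one can use $O(m\log^2N)$ trials with inputs in $\mathcal Q$ to compute a real matrix $\hat G_m$ with

$$\|\hat G_m-G\|_2\lesssim\bar d\sqrt{N/m}.$$

*Proof.* Lemma 3.2 provides $\hat y_l=G\kappa_l+n_l$ with $\|n_l\|_1\lesssim\bar d\sqrt{Ns_m}$ for $l=0,\dots,2m-1$. By (4),

$$\hat g:=\frac1{2ms_m}\sum_l\kappa_l\hat y_l\equiv z^{2m-2}g+h\pmod{z^N},\qquad h=\frac1{2ms_m}\sum_l\kappa_ln_l,$$

and $\|h\|_{\mathcal H_\infty}\le\max_l\|n_l\|_1/s_m\lesssim\bar d\sqrt{N/m}$.

The last $N-2m+2$ rows of $\mathcal T(z^{2m-2}g)$ are the first $N-2m+2$ rows of $G$. The corresponding rows of $\operatorname{Re}\mathcal T(\hat g)$ thus estimate them with the required spectral-norm error.

Fill the other $2m-2$ rows from an estimate of $g$, obtained from Lemma 3.2 with $v$ the unit impulse. Their Frobenius error is $O(\bar d\sqrt{m\log N})$. This is $O(\bar d\sqrt{N/m})$ because $m^2\log N\lesssim N$. $\square$

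## 4. ILC design

We use the identity $\sqrt N\|\varepsilon(u)\|_2=\max_{\|p\|_2\le\sqrt N}\langle p,\varepsilon(u)\rangle$. Let $\mathcal V=\mathcal Q\times\{p\in\mathbb R^N:\|p\|_2\le\sqrt N\}$, which has squared diameter $8N$. For $\nu=(u,p)$ define

$$F(\nu)=(-G^Tp,\,-\varepsilon(u)),\qquad\tilde S\nu=(-\tilde G^Tp,\,\tilde Gu).$$

One trial measures $\varepsilon(u)$. If $\Pi$ denotes time reversal, then $G^Tp=\Pi G\Pi p$, so Lemma 3.2 measures $G^Tp$ with $\ell_1$ error $O(N\bar d)$. Thus $O(\log^2N)$ trials give a measurement $\tilde F(\nu)$ at any $\nu\in\mathcal V$ such that

$$|\langle\tilde F(\nu)-F(\nu),\nu'-\nu''\rangle|\le\Delta\quad\text{for all }\nu',\nu''\in\mathcal V,\qquad\text{with }\Delta=O(N\bar d).\tag{7}$$

Algorithm 1 is the mirror-prox method (Nemirovski, 2004), with the model acting as a predictor in the sense of Rakhlin and Sridharan (2013). Its self-tuning step rule follows the idea of de Rooij et al. (2014); see also Klimza et al. (2024).

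**Algorithm 1. Fast ILC with measured adjoint**

*Input:* model $\tilde G$, reference $r$, iteration number $M$.

Set $\nu_1=0$ and $\lambda_1=0$. For $i=1,\dots,M$:

1. Measure $\tilde F(\nu_i)$ and define $F_i(\nu)=\tilde F(\nu_i)+\tilde S(\nu-\nu_i)$.
2. Find $\mu_i\in\mathcal V$ with $\langle F_i(\mu_i)+\lambda_i(\mu_i-\nu_i),\nu-\mu_i\rangle\ge0$ for all $\nu\in\mathcal V$.
3. Measure $\tilde F(\mu_i)$ and take $\nu_{i+1}\in\arg\min_{\nu\in\mathcal V}\{\langle\tilde F(\mu_i),\nu\rangle+\frac{\lambda_i}2\|\nu-\nu_i\|_2^2\}$.
4. Set $\lambda_{i+1}=\lambda_i+(\theta_i)_+/(8N)$, where
$$\theta_i=\langle\tilde F(\mu_i)-F_i(\mu_i),\mu_i-\nu_{i+1}\rangle-\tfrac{\lambda_i}2\big(\|\mu_i-\nu_i\|_2^2+\|\mu_i-\nu_{i+1}\|_2^2\big).$$

*Output:* the mean $\hat u$ of the input components of $\mu_1,\dots,\mu_M$.

Step 2 is the optimality condition of a known convex–concave saddle problem on compact convex sets. It has a solution and requires no trial.

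**Theorem 4.1.** Under Assumptions 1 and 2, Algorithm 1 uses $O(M\log^2N)$ trials, and its output $\hat u\in\mathcal Q$ satisfies

$$\mathcal E(\hat u)\le\frac{6\eta D}M+O(\sqrt N\bar d).$$

*Proof.* For $\nu\in\mathcal V$, optimality in step 3 gives

$$\langle\tilde F(\mu_i),\nu_{i+1}-\nu\rangle\le\tfrac{\lambda_i}2\big(\|\nu-\nu_i\|_2^2-\|\nu-\nu_{i+1}\|_2^2-\|\nu_{i+1}-\nu_i\|_2^2\big).$$

Step 2, tested at $\nu_{i+1}$, gives

$$\langle F_i(\mu_i),\mu_i-\nu_{i+1}\rangle\le\tfrac{\lambda_i}2\big(\|\nu_{i+1}-\nu_i\|_2^2-\|\mu_i-\nu_i\|_2^2-\|\mu_i-\nu_{i+1}\|_2^2\big).$$

Adding the two inequalities yields

$$\langle\tilde F(\mu_i),\mu_i-\nu\rangle\le\tfrac{\lambda_i}2\big(\|\nu-\nu_i\|_2^2-\|\nu-\nu_{i+1}\|_2^2\big)+\theta_i.$$

The $\lambda_i$ are nondecreasing, so the right-hand sides sum to at most $4N\lambda_M+8N\lambda_{M+1}\le12N\lambda_{M+1}$.

The linear part of $F$ differs from $\tilde S$ by at most $\eta$ in norm. Together with (7), this gives $\theta_i\le8N(\eta-\lambda_i)_++2\Delta$. Hence $\lambda_{i+1}\le\max\{\lambda_i,\eta\}+\Delta/(4N)$, and $\lambda_{M+1}\le\eta+M\Delta/(4N)$. Using (7) once more,

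$$\frac1M\sum_{i=1}^M\langle F(\mu_i),\mu_i-\nu\rangle\le\frac{12N\eta}M+4\Delta.$$

For $\mu=(u',p')\in\mathcal V$ and $\nu=(u^*,p)$ we have

$$\langle F(\mu),\mu-\nu\rangle=\langle p,\varepsilon(u')\rangle-\langle p',\varepsilon(u^*)\rangle\ge\langle p,\varepsilon(u')\rangle-\sqrt N\|\varepsilon(u^*)\|_2.$$

Average over $\mu=\mu_i$ and maximize over $p$. Since $\varepsilon$ is affine, $\sqrt N\,\mathcal E(\hat u)\le12N\eta/M+4\Delta$. $\square$

The model error now affects only the speed of learning. It can therefore pay to spend part of the budget on a better model, as in Algorithm 2.

**Algorithm 2. Hybrid of identification and learning**

*Input:* prior model $\tilde G$ (possibly $0$), reference $r$, integer $M\ge1$.

1. Run Algorithm 1 with $\tilde G$ for $M$ iterations.
2. Put $m=\min\{M,\lfloor N^{1/3}\rfloor\}$. Compute $\hat G_m$ by Lemma 3.3, and run Algorithm 1 with $\hat G_m$ for $m$ iterations.
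3. Apply each of the two outputs once. Use the one with the smaller measured error norm in all later trials.

**Theorem 4.2.** There is an absolute constant $C_1$ such that, under Assumptions 1 and 2, Algorithm 2 applies only inputs in $\mathcal Q$ and satisfies

$$\mathcal E(u_j)\le C_1\big(\sqrt N\bar d+R(M)\big)\qquad\text{for all }j\ge C_1M\log^2N.\tag{8}$$

In particular, for $M=\lceil N^{1/3}\rceil$ and any prior model, all inputs after the first $O(N^{1/3}\log^2N)$ trials satisfy

$$\mathcal E(u_j)\le2C_1\sqrt N\bar d,\qquad J(u_j)-J(u^*)\le2C_1\sqrt{2J(u^*)N}\,\bar d+2C_1^2N\bar d^2.\tag{9}$$

*Proof.* The trial count follows from Lemma 3.3 and Theorem 4.1. By the same two results, the two outputs have excess errors

$$O\big(\sqrt N\bar d+\eta D/M\big)\qquad\text{and}\qquad O\big(\sqrt N\bar d+N\bar d/m^{3/2}\big).$$

If $m<M$, then $m\ge N^{1/3}/2$ and $N\bar d/m^{3/2}\lesssim\sqrt N\bar d$. So $m$ may be replaced by $M$ in the second bound. Each measured error norm is accurate to $\sqrt N\bar d$, so step 3 loses at most $2\sqrt N\bar d$. This proves (8). For $M\ge N^{1/3}$ we have $R(M)\le\sqrt N\bar d$, and (2) gives (9). $\square$

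**Remark 2.** Compared with (3), the cost bound (9) has $J(u^*)$ in place of $\bar J$, and all terms containing $D$ and $\tilde G$ have disappeared. The trial count for (9) depends on $N$ alone. The algorithm does not use $\eta$, $\bar d$, the system order or a Lipschitz constant. The constant $C_1$ is large and has not been optimized, and (8) says nothing about tracking during the learning phase.

**Remark 3.** Given a budget $j\ge C_1\log^2N$, the choice $M=\lfloor j/(C_1\log^2N)\rfloor$ yields $\mathcal E(u_j)\lesssim\sqrt N\bar d+R(j)\log^3N$.

## 5. Worst-case examples

Say that a law *uses $s$ batches* if the trials $0,\dots,j-1$ are split beforehand into $s$ consecutive groups, and each input depends only on measurements from earlier groups. The input $u_j$ may use all $j$ measurements. Every law has this form with $s=j$, while $s=1$ describes identification from fixed experiments followed by optimization.

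An *instance* consists of a stable controllable plant of order $N+1$ with $J(u^*)=0$, a prior model with $\|\tilde G-G\|_2\le\eta$, and disturbances, such that Assumptions 1 and 2 hold.

**Theorem 5.1.** There is an absolute constant $C_2$ with the following property. Let $N\ge2$, $1\le s\le j$, $\eta,\bar d>0$ and $r\in\mathbb R^N$ be given and known to the law. Put $\vartheta_N=\exp(-C_2\sqrt{\log N})$.

(a) For every deterministic law using $s$ batches there is an instance with
$$\|\varepsilon(u_j)\|_2\ge\max\Big\{\sqrt N\bar d,\ \frac{\vartheta_N}s\min\Big\{\eta D,\frac{N\bar d}{\sqrt j}\Big\}\Big\}.$$
For $s=j$, the second term equals $\vartheta_NR(j)$.

(b) For every randomized law there is an instance, with input-dependent disturbances, such that
$$\mathbb E\|\varepsilon(u_j)\|_2\ge\max\Big\{\sqrt N\bar d,\ \vartheta_N\min\Big\{\frac{\eta D}j,\frac{N\bar d}{j^2}\Big\}\Big\}.$$

The proof hides a chain in the plant and reveals one link per batch, as in classical oracle lower bounds (Nemirovsky, 1992). In steady state an LTI plant does not couple different frequencies, so the chain is created by the input constraint. Saturation on a periodic set of times forces linear relations between the Fourier coefficients of the input. The plant then penalizes all but two coefficients in each relation along the chain.

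### 5.1. Toy example and reductions

Every pair $g,c\in\mathbb R^N$ arises from a stable controllable plant of order $N+1$. Take $A$ to be the lower shift, $B$ the first unit vector and $C=[g(0),\dots,g(N-1),1]$. The rows $CA,\dots,CA^N$ are independent, so some $x_0$ produces $c$.

Now take $G=\tilde G=\bar dI$, $c=r\pm\bar d\mathbf 1$ and $d_l=\mp\bar d\mathbf 1$. The two instances give identical measurements. Their errors are $\bar d\|u_j\pm\mathbf 1\|_2$, with mean at least $\sqrt N\bar d$. This proves the first term in (a) and (b).

For the second terms we may assume that $N$ exceeds a sufficiently large absolute constant. Otherwise they follow from the first term by enlarging $C_2$. Put

$$m=2\big\lfloor\tfrac14\sqrt{\log N}\big\rfloor,\qquad q=\big\lfloor\tfrac12N^{1/(m+2)}\big\rfloor,\qquad K=12m+1.$$

Then $\log q=(2+o(1))\sqrt{\log N}=(4+o(1))m$. By the prime number theorem there are distinct primes $q_1,\dots,q_m\in(q,2q]$. With $P=q_1\cdots q_m$, the inequalities $(2q)^{m+2}\le N\le(4q)^{m+2}$ give

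$$20^m\le q,\qquad4q^2\le N/P\le q^3,\qquad N\le q^{m+3}\le q^{2m}.\tag{10}$$

We may also assume

$$js^2\le N/q^{60}\ \text{ in (a)},\qquad j^4\le N/q^{60}\ \text{ in (b)},\tag{11}$$

because otherwise the second term is at most $\vartheta_Nq^{30}\sqrt N\bar d\le\sqrt N\bar d$. In (b) put $s=j$. In both cases let $T=s+2$, so that $T^3\le27N/q^{60}$.

### 5.2. A family of plants

**Narrow-band filters.** Let $\Gamma=\mathbb Z_{q_1}\times\dots\times\mathbb Z_{q_m}$. The functions $\chi_\omega(t)=\exp(2\pi\mathrm it\sum_k\omega_k/q_k)$, $\omega\in\Gamma$, are the characters of $\mathbb Z_P$. For $\alpha:\Gamma\to\mathbb C$ write $\alpha^\vee=\sum_\omega\alpha(\omega)\chi_\omega$. Define the polynomials

$$b_\omega(z)=\frac1P\sum_{t=0}^{P-1}\chi_\omega(t)z^t,\qquad f_\omega(z)=b_\omega(z)^K,\qquad g_\gamma=\sum_\omega\gamma(\omega)f_\omega.$$

From here on, $*$ denotes causal convolution on $0\le t<N$, and other products of sequences are pointwise. The sequence $w=f_0$ is nonnegative, sums to one and vanishes for $t\ge KP$. Moreover $f_\omega=w\chi_\omega$. Put $\psi(t)=(t/N)^{K-1}$ and $\bar\psi=w*\psi\ge0$.

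**Lemma 5.2.**

(i) $f_\omega*(\psi\chi_\omega)=\bar\psi\chi_\omega$. If $\|\gamma\|_1,\|\alpha\|_1\le N$, then $\|g_\gamma*(\psi\alpha^\vee)-\bar\psi\,(\gamma\alpha)^\vee\|_\infty\le N^{-4}$.

(ii) If $\|x\|_\infty\le2$, then $\sum_\omega\|f_\omega*x\|_\infty^2\le4q^3$.

(iii) $\|\mathcal T(g_\gamma)\|_2\le\|\gamma\|_\infty$.

*Proof.* (i) We have

$$\big(f_\omega*(\psi\chi_{\omega'})\big)(t)=\chi_{\omega'}(t)\sum_{k\le t}w(k)\chi_{\omega-\omega'}(k)\Big(\frac{t-k}N\Big)^{K-1}.$$

For $\omega=\omega'$ this is the stated identity. For $\omega\ne\omega'$ the sum over all $k$ vanishes, since $w$ has a zero of order $K$ at each nontrivial $P$-th root of unity. The omitted terms total at most $(KP/N)^{K-1}\le q^{-12m}\le N^{-6}$. Summing over $\omega,\omega'$ proves the estimate.

(ii) Since $\|b_\omega\|_1=1$ and $\|b_\omega\|_2^2=1/P$, we have $\|f_\omega*x\|_\infty^2\le\|b_\omega*x\|_2^2/P$. Parseval's identity gives $\sum_\omega|(b_\omega*x)(t)|^2\le4$ for each $t$. The total is at most $4N/P\le4q^3$.

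(iii) On $|z|=1$, $\sum_\omega|f_\omega(z)|\le\sum_\omega|b_\omega(z)|^2=1$. $\square$

**Paths of frequencies.** A *line in direction $k$* consists of the $q_k$ points of $\Gamma$ with all coordinates except the $k$-th fixed. Let $X_k$ be the line through $0$ in direction $k$, and let $X=\bigcup_kX_k$. For any line $\ell$ in direction $k$,

$$|1_\ell^\vee(t)|=1_{X_k}^\vee(t)=q_k\,1[q_k\text{ divides }t].\tag{12}$$

Fix disjoint sets $I_0,I_1,I_2\subset\{2,\dots,\lfloor q/2\rfloor\}$, each of size at least $q/7$. A *path* consists of nodes $a_i\in(I_{i\bmod3})^m\subset\Gamma$ for $i=0,\dots,T$, with $a_0$ fixed in advance.

For $1\le i\le T$ and $0\le k\le m$, the *corner* $a_{i,k}$ takes its first $k$ coordinates from $a_i$ and the others from $a_{i-1}$. For $k\ge1$, let $\ell_{i,k}$ be the line in direction $k$ through $a_{i,k-1}$ and $a_{i,k}$. Define

$$\Omega_i=\bigcup_k\ell_{i,k},\qquad\Omega_i^\circ=\Omega_i\setminus\{a_{i,0},\dots,a_{i,m}\},\qquad U_i=\Omega_1\cup\dots\cup\Omega_i,\quad U_0=\emptyset.$$

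Then $|\Omega_i|\le2mq$. If $a_{i-1}$ and $a_i$ are independent and uniform, then by (10) each $\omega\in\Gamma$ satisfies

$$\Pr[\omega\in\Omega_i]\le m(7/q)^{m-1}\le q^5/N.\tag{13}$$

Call the path *separated* if $\Omega_i\cap(U_{i-2}+U_{i-2}-U_{i-2})=\emptyset$ for all $i\ge3$. In a separated path, two lines meet only if they are consecutive, and then only in their common corner. There are three cases to check.

- Separation makes $\Omega_i$ disjoint from $U_{i-2}$.
- If $k'\ge k+2$, the lines $\ell_{i,k}$ and $\ell_{i,k'}$ differ in coordinate $k+1$.
- A common point of $\ell_{i,k}$ and $\ell_{i+1,k'}$ requires that both lines take each coordinate $p\notin\{k,k'\}$ from $a_i$. This means $k'<p<k$ for all such $p$, so $(k,k')=(m,1)$.

The sets $U_T$, $-U_T$ and $X$ are also pairwise disjoint. Indeed, their points have at least $m-1$ coordinates in $I=I_0\cup I_1\cup I_2$, in $-I$ and in $\{0\}$, respectively.

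Let $Z$ be the set of times divisible by at least one $q_k$. The next lemma uses Rudin's (1960) argument for frequency sets with few additive relations.

**Lemma 5.3.** Let $\beta=q^{-2}T^{-1/2}$. For a separated path there is a real $P$-periodic sequence $v$ with $\|v\|_\infty\le1$ and $v=0$ on $Z$, whose Fourier coefficients equal $\beta$ at $\pm a_0$ and $\pm a_T$ and vanish on $X$ and on every $\pm\Omega_i^\circ$.

*Proof.* On $\Sigma=U_T\cup(-U_T)\cup X$, define $\alpha(\pm a_{i,k})=(-1)^k$ and $\alpha=0$ elsewhere. This is consistent because $m$ is even. We have $\|\alpha\|_2\le2\sqrt{mT}$, and $\alpha$ sums to zero along each of the lines $\pm\ell_{i,k}$ and $X_k$.

Split $U_T$ into at most $4mq$ classes, each containing at most one point of each $\Omega_i$ and using indices $i$ of one parity only. Split $-U_T$ likewise, and split $X$ into singletons. This gives at most $10mq$ classes.

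By separation, no four distinct points of a class satisfy $\omega_1+\omega_2=\omega_3+\omega_4$. Since $P$ is odd, each element of $\Gamma$ has at most three ordered representations as a sum of two points of a class. With norms taken for the uniform probability on $\mathbb Z_P$, it follows that $\|f\|_{L^4}^4\le3\|f\|_{L^2}^4$ whenever $f$ has spectrum in one class.

For $f$ with spectrum in $\Sigma$, the triangle and Cauchy–Schwarz inequalities give $\|f\|_{L^4}\le3^{1/4}\sqrt{10mq}\,\|f\|_{L^2}$. Hölder's inequality $\|f\|_{L^2}^3\le\|f\|_{L^1}\|f\|_{L^4}^2$ then gives $\|f\|_{L^2}\le18mq\|f\|_{L^1}$. By the Hahn–Banach theorem, there is therefore a function $v_0$ on $\mathbb Z_P$ with Fourier coefficients $\alpha$ on $\Sigma$ and $\|v_0\|_\infty\le18mq\|\alpha\|_2$.

It remains to enforce the zeros on $Z$. Define $(R_kf)(t)=\mathrm e^{2\pi\mathrm it/q_k}f(t')$, where $t'\equiv0$ modulo $q_k$ and $t'\equiv t$ modulo the other primes. The operator $R_k$ replaces the $k$-th coordinate of every frequency by $1$. These operators commute and do not increase the supremum norm. Hence $v_1=\prod_k(\mathrm{Id}-R_k)v_0$ vanishes on $Z$, and $\|v_1\|_\infty\le2^m\|v_0\|_\infty\le1/\beta$ by (10).

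Let $\omega$ lie on one of the lines $\pm\ell_{i,k}$ or $X_k$. None of the fixed coordinates of this line equals $1$. In the expansion of $v_1$, only $v_0$ and $R_kv_0$ can therefore contribute at $\omega$. The coefficient of $R_kv_0$ there is either zero or the sum of $\alpha$ along the line, which is also zero. Thus $v_1$ has coefficients $\alpha$ on $\Sigma$. Since $\alpha$ is real and even, $v=\beta\operatorname{Re}v_1$ has the required properties. $\square$

**The plants.** For signs $\sigma_1,\dots,\sigma_T$, define the real impulse responses

$$g^{(0)}=2T\sum_{\omega\in X}f_\omega+f_{a_0}+f_{-a_0},\qquad h_i=\sum_{\omega\in\Omega_i^\circ}(f_\omega+f_{-\omega}),\qquad g^{(i)}=g^{(i-1)}+\sigma_ih_i.$$

For a separated path, $g:=g^{(T)}$ equals $g_\gamma$, where $\gamma$ is $2T$ on $X$, $1$ at $\pm a_0$, $\sigma_i$ on $\pm\Omega_i^\circ$, and zero elsewhere. We have $\|\gamma\|_1\le N$. Since $|\Omega_i^\circ|<|X|$, we also have $g(0)=w(0)\sum_\omega\gamma(\omega)>0$, so Assumption 1 holds.

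With $v$ from Lemma 5.3, put

$$G=\mathcal T(g),\qquad u^*=\psi v-1_Z\in\mathcal Q,\qquad c=r-Gu^*.$$

Then $J(u^*)=0$. Writing $u^+=u+1_Z$, we have $\varepsilon(u)=-g*(u^+-\psi v)$. The Fourier coefficients of $v$ have $\ell_1$ norm at most $\sqrt P$, so Lemma 5.2(i) gives

$$\|g*(\psi v)-y^\circ\|_\infty\le N^{-4},\qquad y^\circ:=\beta\bar\psi(\chi_{a_0}+\chi_{-a_0}).\tag{14}$$

Neither $g^{(0)}$ nor $y^\circ$ depends on $a_1,\dots,a_T$ or on the signs. The next lemma shows that accurate tracking requires exciting the last node.

**Lemma 5.4.** For a separated path and $u\in\mathcal Q$, if $\|f_{a_T}*u^+\|_\infty\le q^{-16}T^{-1/2}$, then

$$\|\varepsilon(u)\|_2\ge\frac{\sqrt N}{q^{17}T}.$$

*Proof.* Let $t_0$ be the largest multiple of $P$ below $N$, and define

$$\mathcal F(\alpha)=\big((\bar\psi\alpha^\vee)*(u-u^*)\big)(t_0).$$

If $\|\alpha\|_1\le N$, then Lemma 5.2(i), commutativity of convolution and Parseval's identity give

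$$|\mathcal F(\gamma\alpha)|\le\big|\big((\psi\alpha^\vee)*\varepsilon(u)\big)(t_0)\big|+2N^{-3}\le\sqrt N\|\alpha\|_2\|\varepsilon(u)\|_2+2N^{-3}.\tag{15}$$

Consider $\zeta=\sum_{i,k}(-1)^{k-1}1_{\ell_{i,k}}$. It equals $1$ at $a_0$, $-1$ at $a_T$, zero at the other corners, and $\pm1$ on each $\Omega_i^\circ$. Therefore $\zeta+1_{\{a_T\}}=\gamma\alpha_1$ for some $\alpha_1$ with at most $2mqT$ nonzero entries, all equal to $\pm1$.

Let $\alpha_2=\sum_k1_{X_k}$, so that $\|\alpha_2\|_1\le2mq$. By (12), $|\zeta^\vee|\le(\gamma\alpha_2)^\vee$, and both sides vanish outside $Z$. On $Z$ we have $u-u^*=u+1\ge0$. Since $t\in Z$ implies $t_0-t\in Z$, it follows that $|\mathcal F(\zeta)|\le\mathcal F(\gamma\alpha_2)$. By (15),

$$|\mathcal F(1_{\{a_T\}})|\le|\mathcal F(\gamma\alpha_1)|+|\mathcal F(\gamma\alpha_2)|\le q^2\sqrt{NT}\,\|\varepsilon(u)\|_2+4N^{-3}.\tag{16}$$

On the other hand, Lemma 5.2(i) gives

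$$\mathcal F(1_{\{a_T\}})=\big((\psi\chi_{a_T})*f_{a_T}*(u^+-\psi v)\big)(t_0),\qquad\|f_{a_T}*(\psi v)-\beta\bar\psi\chi_{a_T}\|_\infty\le N^{-4}.$$

Consequently,

$$|\mathcal F(1_{\{a_T\}})|\ge\beta\,(\psi*\bar\psi)(t_0)-Nq^{-16}T^{-1/2}-N^{-3}.$$

For $N/4\le t\le N/2$ we have $t_0-t-KP\ge N/4$, so both $\psi(t)$ and $\bar\psi(t_0-t)$ are at least $4^{-12m}$. Hence $(\psi*\bar\psi)(t_0)\ge Nq^{-12}/5$. Combining this with (16) yields $q^2\sqrt{NT}\,\|\varepsilon(u)\|_2\ge Nq^{-15}T^{-1/2}$. $\square$

### 5.3. Proof of Theorem 5.1

Let $\iota(l)$ be the batch containing trial $l$. Regard $u_j$ as batch $s+1$, and let batch $T$ be empty. For a scale $\theta\in(0,\eta]$ specified below, give the law the prior model $\theta\,\mathcal T(g^{(0)})$ and the measurements

$$\tilde y_l=r+\theta\big(g^{(\iota(l))}*u_l^+-y^\circ\big).\tag{17}$$

Thus $a_i$ and $\sigma_i$ are not needed until the inputs of batch $i$ are known.

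If the final path is separated, use the plant of Section 5.2 with $g$ replaced by $\theta g$. Its model error is at most $\theta$ by Lemma 5.2(iii). By (14), the measurements (17) correspond to disturbances with

$$\|d_l\|_\infty\le\theta\big(\|n_l^{(T)}\|_\infty+N^{-4}\big),\qquad n_l^{(i)}:=\sum_{\iota(l)<i'\le i}\sigma_{i'}\,h_{i'}*u_l^+.\tag{18}$$

Define $\Lambda_{l,i}=\big(2\sum_{\omega\in\Omega_i}\|f_\omega*u_l^+\|_\infty\big)^2$. It bounds both $\|h_i*u_l^+\|_\infty^2$ and $\|f_{a_i}*u_l^+\|_\infty^2$. For fixed $u_l$ and independent uniform $a_{i-1},a_i$, the Cauchy–Schwarz inequality, (13) and Lemma 5.2(ii) give

$$\mathbb E\Lambda_{l,i}\le8mq\cdot\frac{q^5}N\cdot4q^3\le\bar\Lambda:=\frac{q^{10}}N.\tag{19}$$

**Part (a).** Take $\theta=\min\{\eta,\ q^{-6}\bar d\sqrt{N/j}\}$. We keep (18) small with a hyperbolic cosine potential (Spencer, 1977). Put

$$\lambda=\big(27(j+1)\bar\Lambda\big)^{-1/2},\qquad\Phi_l^{(i)}=\sum_{t=0}^{N-1}\cosh\big(\lambda n_l^{(i)}(t)\big),\qquad\Phi^{(i)}=\sum_{l=0}^j\Phi_l^{(i)}.$$

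Note that $\Phi_l^{(i)}=N$ when $\iota(l)\ge i$, so the potential does not depend on future inputs. For $1\le i<T$, define a cost on the possible pairs $(a_i,a_{i+1})$ by

$$V_{i+1}=\sum_{\iota(l)\le i}\Big(\frac{\Phi_l^{(i-1)}}{\Phi^{(i-1)}}+\frac1{j+1}\Big)\frac{\Lambda_{l,i+1}}{\bar\Lambda}+28\cdot1\big[\Omega_{i+1}\cap(U_{i-1}+U_{i-1}-U_{i-1})\ne\emptyset\big].$$

Set $V_1=V_{T+1}=0$. The function $V_{i+1}$ is known once batch $i$ has arrived, before $a_i$ is chosen. By (11), (13) and (19), its mean over uniform pairs is at most $2+28(2mqT)^3q^5/N\le3$.

After batch $i$ arrives, choose $a_i$ so that

$$V_i(a_{i-1},a_i)\le27\qquad\text{and}\qquad\mathbb E_{a'}V_{i+1}(a_i,a')\le9.$$

Such a node exists by induction. By Markov's inequality, the second condition at the previous step ensures that the first condition excludes at most a third of the candidates. The second condition also excludes at most a third. Then choose $\sigma_i$ to minimize $\Phi^{(i)}$.

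Since every $V_i\le27$, the path is separated, and $\lambda^2\Lambda_{l,i}\le1$ whenever $\iota(l)<i$. In particular $\Phi_l^{(i)}\le\mathrm e\,\Phi_l^{(i-1)}$. Average over the two values of $\sigma_i$ and use $\cosh x\le1+x^2$ for $|x|\le1$. For $i\ge2$ this gives

$$\Phi^{(i)}\le\Phi^{(i-1)}+\mathrm e\lambda^2\sum_{\iota(l)<i}\Phi_l^{(i-2)}\Lambda_{l,i}\le\Phi^{(i-1)}+\frac{\mathrm e}{j+1}\Phi^{(i-2)}.$$

We have $\Phi^{(0)}=\Phi^{(1)}=(j+1)N$ and $T-1\le j+1$. Hence $\Phi^{(T)}\le\mathrm e^{\mathrm e}(j+1)N\le N^2$, and $\|n_l^{(T)}\|_\infty\le\log(2N^2)/\lambda$. By (18),

$$\|d_l\|_\infty\le\theta q^6\sqrt{j/N}\le\bar d,$$

so we have constructed an instance. Finally, by (11),

$$\|f_{a_T}*u_j^+\|_\infty\le1/\lambda\le q^6\sqrt{j/N}\le q^{-16}T^{-1/2}.$$

Lemma 5.4 now gives

$$\|\varepsilon(u_j)\|_2\ge\frac{\theta\sqrt N}{q^{17}T}\ge\frac1{q^{24}s}\min\Big\{\eta D,\frac{N\bar d}{\sqrt j}\Big\}.$$

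**Part (b).** Now $\iota(l)=l+1$. Take $\theta=\min\{\eta,\ q^{-6}\bar d\sqrt N/j\}$. Draw $a_1,\dots,a_T$ and all signs independently and uniformly, and run the law on (17). Then $u_l$ is independent of the nodes and signs with index greater than $l$. Each of the following events has probability at least $0.9$.

- The path is separated. By (13), this fails with probability at most $T(2mqT)^3q^5/N$, which is below $0.1$ by (11).
- $\sum_l\sum_{i>l+1}\Lambda_{l,i}\le10T^2\bar\Lambda$. This follows from (19) and Markov's inequality.
- $|n_l^{(T)}(t)|^2\le6\log N\sum_{i>l+1}\Lambda_{l,i}$ for all $l,t$. Conditionally on $u_l$ and the nodes, Hoeffding's inequality bounds each failure probability by $2N^{-3}$.

By averaging, we can fix a separated path and signs for which all three events hold with probability at least $1/2$ over the randomness of the law. When they hold, (18) and (11) give

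$$\|d_l\|_\infty\le\theta q^6j/\sqrt N\le\bar d,\qquad\|f_{a_T}*u_j^+\|_\infty\le q^6j/\sqrt N\le q^{-16}T^{-1/2}.$$

For this fixed plant, let the actual disturbance be the one implied by (17), clipped to $[-\bar d,\bar d]$. On the above events no clipping occurs, and the actual run coincides with (17). Lemma 5.4 gives

$$\mathbb E\|\varepsilon(u_j)\|_2\ge\frac{\theta\sqrt N}{2q^{17}T}\ge q^{-24}\min\Big\{\frac{\eta D}j,\frac{N\bar d}{j^2}\Big\}.$$

Since $\log q=O(\sqrt{\log N})$, both parts follow. $\square$

**Corollary 5.5.** Consider laws without a prior model that guarantee $\mathcal E(u_j)\le2C_1\sqrt N\bar d$ for all plants, of any order, and all disturbances satisfying Assumptions 1 and 2, where $\bar d>0$. For deterministic laws, the least possible $j$ satisfies

$$N^{1/3}\mathrm e^{-O(\sqrt{\log N})}\le j\le O(N^{1/3}\log^2N).$$

A deterministic law using one batch needs $j\ge N\mathrm e^{-O(\sqrt{\log N})}$. A randomized law meeting the guarantee in expectation needs $j\ge N^{1/4}\mathrm e^{-O(\sqrt{\log N})}$.

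*Proof.* The upper bound is (9). For the lower bounds, apply Theorem 5.1 with $\eta D\ge N\bar d$ to a law that ignores $\tilde G$, and solve for $j$. $\square$

## 6. Conclusion

For box-constrained SISO LTI plants with bounded output disturbances, the tracking error can be brought within $O(\sqrt N\bar d)$ of its optimum in $O(N^{1/3}\log^2N)$ trials, whatever the model error and the conditioning of the plant. For deterministic laws, plants of unrestricted order and budgets $j\ge C_1\log^2N$, the minimax excess error is $\sqrt N\bar d+R(j)$ up to a factor $\mathrm e^{O(\sqrt{\log N})}$.

Two questions remain open. For randomized laws, the exponent of $N$ is only located between $1/4$ and $1/3$. The worst-case plants have order $N+1$, so fewer trials may suffice when the order is known to be small.
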